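# A short proof of weak convergence for the reflected forward–backward splitting method with momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a maximal monotone operator and a monotone $\mathcal L$-Lipschitz operator on a real Hilbert space, and suppose that their sum has a zero. Izuchukwu, Amilo, Sadri, Yao and Yao proved that a reflected forward–backward method with momentum converges weakly to such a zero when the step size satisfies $\sigma\mathcal L<1/4$ and the momentum parameter $\varrho\ge0$ lies below three explicit bounds. We give a short proof under the single weaker condition $2(1+\varrho)\sigma\mathcal L<1$. The idea is to reflect the whole recursion, after which one inner product yields the energy inequality. For $\varrho=0$ we obtain the range $\sigma\mathcal L<1/2$, which is known to admit no enlargement. An appendix shows that every $\varrho\ge0$ is admissible when $\sigma\mathcal L\le1/4$.

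**MSC:** 47H05, 47J25, 65K15.

**Keywords:** Monotone inclusion; Reflected forward–backward method; Momentum; Weak convergence.

## 1. Introduction

Let $\mathcal V$ be a real Hilbert space, let $\mathcal J:\mathcal V\to2^{\mathcal V}$ be maximal monotone, and let $\mathcal K:\mathcal V\to\mathcal V$ be monotone and $\mathcal L$-Lipschitz. We study the problem

$$\text{find } e\in\mathcal V\ \text{ such that }\ 0\in(\mathcal J+\mathcal K)e, \tag{1.1}$$

and assume that it has a solution. Composite convex minimization, convex–concave saddle point problems and monotone variational inequalities all lead to inclusions of this form.

The forward–backward method [1] can diverge on (1.1) when $\mathcal K$ is not cocoercive. Tseng [2] restored convergence by evaluating $\mathcal K$ twice per iteration. One evaluation is enough for the forward-reflected-backward method of Malitsky and Tam [3],

$$m_{i+1}=(I+\sigma\mathcal J)^{-1}(m_i-2\sigma\mathcal Km_i+\sigma\mathcal Km_{i-1}), \tag{1.2}$$

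which converges weakly for $0<\sigma\mathcal L<1/2$ and has a particularly short analysis.

The reflected forward–backward method extrapolates the argument of $\mathcal K$ instead of its values:

$$n_i=2m_i-m_{i-1},\qquad m_{i+1}=(I+\sigma\mathcal J)^{-1}(m_i-\sigma\mathcal Kn_i). \tag{1.3}$$

Its weak convergence for $0<\sigma\mathcal L<\sqrt2-1$ was proved by Malitsky [4] for normal cones and by Cevher and Vũ [5] for general $\mathcal J$. Another analysis, with rates, appears in [6]. Shehu [7] showed that (1.3) can fail when $\sigma\mathcal L\ge1/2$. Chang, Li and Yang [8] note that the bound $1/2$ is available for normal cones, and leave open whether it holds for subdifferentials. Step sizes up to this bound are also known for accelerated schemes that differ from (1.3) [9,10].

Izuchukwu et al. [11] added momentum to (1.3) by mixing $m_i$ with a running average of the iterates (Algorithm 3.2 below). Their main result, [11, Theorem 3.4], asserts weak convergence to a solution of (1.1) when, for an auxiliary constant $\epsilon>1$,

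$$0<\sigma<\frac1{4\mathcal L},\qquad 0\le\varrho<\min\left\{\frac12\sqrt{\sigma\mathcal L(1-4\sigma\mathcal L)},\ \frac{1-4\sigma^2\mathcal L^2}{4\sigma^2\mathcal L^2},\ \frac{1-\sigma\mathcal L(1+\sqrt2)}{\epsilon+\sigma\mathcal L(1+\sqrt2)}\right\}. \tag{1.4}$$

We prove the same conclusion for all $\sigma>0$ and $\varrho\ge0$ such that

$$2(1+\varrho)\sigma\mathcal L<1. \tag{1.5}$$

Since $t(1-4t)\le1/16$, condition (1.4) forces $\varrho<1/8$, and hence $2(1+\varrho)\sigma\mathcal L<9/16$. Thus (1.5) covers the whole range of [11].

Our proof follows the reflected points $n_i$ in place of the iterates $m_i$. Subtracting the previous step of the algorithm from twice the current one gives a recursion for $n_i$ in which $\mathcal K$ enters exactly as in (1.2). For $\mathcal J=0$ and $\varrho=0$, this is the familiar equivalence of (1.2) and (1.3) under a change of variables (see [3, Section 2]). Our observation is that the device still works for general $\mathcal J$, because the additional term it creates is nonnegative up to a telescoping difference.

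The other ingredients have precedents. Estimate (3.7) below, with its cross term, is that of Malitsky and Tam [3]. Monotonicity of $\mathcal J$ between consecutive iterates is used in [5,11]. Running averages are handled through convexity of the squared norm in [11,12]. We reproduce these short arguments, and use no convergence result or lemma from those papers.

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. An operator $\mathcal J$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in\mathcal Jx$ and $v\in\mathcal Jy$. It is *maximal monotone* if, in addition, it has no proper monotone extension. In that case the resolvent $J^{\mathcal J}_\sigma:=(I+\sigma\mathcal J)^{-1}$ is single-valued and defined on all of $\mathcal V$ for every $\sigma>0$. For $x,y,e\in\mathcal V$,

$$2\langle x-y,x-e\rangle=\|x-e\|^2-\|y-e\|^2+\|x-y\|^2. \tag{2.1}$$

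The next two lemmas are the standard tools for passing to a weak limit.

**Lemma 2.1** ([13, Corollaries 20.28 and 25.5, Proposition 20.38]). *If $\mathcal J$ is maximal monotone and $\mathcal K:\mathcal V\to\mathcal V$ is monotone and continuous, then $\mathcal J+\mathcal K$ is maximal monotone. Consequently, if $x_k\rightharpoonup x$ and $(\mathcal J+\mathcal K)x_k\ni v_k\to0$, then $0\in(\mathcal J+\mathcal K)x$.*

**Lemma 2.2** (Opial [14]; [13, Lemma 2.47]). *Let $\mathcal Q\subset\mathcal V$ be nonempty. Suppose that $\lim_i\|x_i-e\|$ exists for every $e\in\mathcal Q$, and that every weak sequential cluster point of $\{x_i\}$ belongs to $\mathcal Q$. Then $\{x_i\}$ converges weakly to a point of $\mathcal Q$.*

We also need an elementary fact about running averages (compare [8, Lemma 3.1]).

**Lemma 2.3.** *Let $0\le t<1$ and $y_{i+1}=(1-t)x_{i+1}+ty_i$. If $x_{i+1}-x_i\to0$, then $y_i-x_i\to0$.*

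**Proof.** We have $y_{i+1}-x_{i+1}=t(y_i-x_i)-t(x_{i+1}-x_i)$. Given $\eta>0$, choose $k$ such that $\|x_{i+1}-x_i\|\le\eta$ for $i\ge k$. Induction gives $\|y_i-x_i\|\le t^{i-k}\|y_k-x_k\|+\eta/(1-t)$ for $i>k$. Let $i\to\infty$ and then $\eta\to0$. □

## 3. The method and its weak convergence analysis

The assumptions and the algorithm are those of [11].

**Assumption 3.1.**

(a) $\mathcal J:\mathcal V\to2^{\mathcal V}$ is maximal monotone.

(b) $\mathcal K:\mathcal V\to\mathcal V$ is monotone and $\mathcal L$-Lipschitz, with $\mathcal L>0$.

(c) $(\mathcal J+\mathcal K)^{-1}(0)\ne\emptyset$.

**Algorithm 3.2.** Choose $\sigma>0$, $\varrho\ge0$ and $m_0,m_1,q_1\in\mathcal V$. For $i\ge1$, compute

$$w_i=\frac{m_i+\varrho q_i}{1+\varrho},\qquad n_i=2m_i-m_{i-1},\qquad m_{i+1}=J_\sigma^{\mathcal J}(w_i-\sigma\mathcal Kn_i),\qquad q_{i+1}=\frac{m_{i+1}+\varrho q_i}{1+\varrho}.$$

Put $\lambda:=(1+\varrho)\sigma$ and $\ell:=\lambda\mathcal L$, so that (1.5) reads $\ell<1/2$. The resolvent step says that

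$$u_{i+1}:=\sigma^{-1}(w_i-m_{i+1})-\mathcal Kn_i\in\mathcal Jm_{i+1}. \tag{3.1}$$

Given a solution $e$ of (1.1), set

$$a_i:=\lambda(u_i+\mathcal Ke),\qquad b_i:=\lambda(\mathcal Kn_i-\mathcal Ke),\qquad r_i:=2q_i-q_{i-1},$$

$$\alpha_i:=\langle a_i,m_i-e\rangle,\qquad \beta_i:=\langle b_i-b_{i-1},n_i-e\rangle,\qquad \delta_i:=\|n_i-n_{i-1}\|.$$

Here $b_i$ is defined for $i\ge1$ and the other quantities for $i\ge2$. Since $-\mathcal Ke\in\mathcal Je$, Assumption 3.1 gives

$$\alpha_i\ge0,\qquad \langle b_i,n_i-e\rangle\ge0,\qquad \|b_i-b_{i-1}\|\le\ell\delta_i. \tag{3.2}$$

**Lemma 3.3.** *Under Assumption 3.1, let $e\in(\mathcal J+\mathcal K)^{-1}(0)$ and define*

$$E_i:=\|n_i-e\|^2+\varrho(1+\varrho)\|r_i-e\|^2+2\alpha_i-2\beta_i+\ell\delta_i^2.$$

*Then, for $i\ge2$,*

$$E_{i+1}+2\alpha_{i+1}+(1-2\ell)\delta_{i+1}^2\le E_i\qquad\text{and}\qquad E_i\ge(1-\ell)\|n_i-e\|^2.$$

**Proof.** Multiplying (3.1) by $\lambda$, we can write the algorithm as

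$$(m_{i+1}-m_i)+\varrho(m_{i+1}-q_i)+a_{i+1}+b_i=0,\qquad (1+\varrho)q_{i+1}=m_{i+1}+\varrho q_i.$$

Take twice each equation and subtract the same equation at index $i-1$. This gives $(1+\varrho)r_{i+1}=n_{i+1}+\varrho r_i$ and

$$(n_{i+1}-n_i)+\varrho(n_{i+1}-r_i)+(2a_{i+1}-a_i)+(2b_i-b_{i-1})=0. \tag{3.3}$$

We pair the four terms of (3.3) with $n_{i+1}-e$. For the first, (2.1) gives

$$2\langle n_{i+1}-n_i,n_{i+1}-e\rangle=\|n_{i+1}-e\|^2-\|n_i-e\|^2+\delta_{i+1}^2. \tag{3.4}$$

For the second, convexity gives $(1+\varrho)\|r_{i+1}-e\|^2\le\|n_{i+1}-e\|^2+\varrho\|r_i-e\|^2$. Hence, by (2.1),

$$\begin{aligned}2\langle n_{i+1}-r_i,n_{i+1}-e\rangle&\ge\|n_{i+1}-e\|^2-\|r_i-e\|^2\\&\ge(1+\varrho)\big(\|r_{i+1}-e\|^2-\|r_i-e\|^2\big).\end{aligned} \tag{3.5}$$

For the third, expand $n_{i+1}-e=2(m_{i+1}-e)-(m_i-e)$ and use the monotonicity of $\mathcal J$:

$$\begin{aligned}\langle2a_{i+1}-a_i,n_{i+1}-e\rangle&=2\alpha_{i+1}-\alpha_i+2\langle a_{i+1}-a_i,m_{i+1}-m_i\rangle\\&\ge2\alpha_{i+1}-\alpha_i.\end{aligned} \tag{3.6}$$

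For the fourth, write $2b_i-b_{i-1}=b_{i+1}-(b_{i+1}-b_i)+(b_i-b_{i-1})$ and use (3.2):

$$\begin{aligned}\langle2b_i-b_{i-1},n_{i+1}-e\rangle&=\langle b_{i+1},n_{i+1}-e\rangle-\beta_{i+1}+\beta_i+\langle b_i-b_{i-1},n_{i+1}-n_i\rangle\\&\ge\beta_i-\beta_{i+1}-\tfrac\ell2(\delta_i^2+\delta_{i+1}^2).\end{aligned} \tag{3.7}$$

Add (3.4)–(3.7) with weights $1,\varrho,2,2$. By (3.3), the left-hand sides sum to zero. The right-hand sides sum to $E_{i+1}-E_i+2\alpha_{i+1}+(1-2\ell)\delta_{i+1}^2$, which proves the first claim. The second follows from $\alpha_i\ge0$ and

$$2|\beta_i|\le2\ell\delta_i\|n_i-e\|\le\ell\delta_i^2+\ell\|n_i-e\|^2. \tag{3.8}$$

□

**Theorem 3.4.** *Suppose that Assumption 3.1 holds and that $\sigma>0$ and $\varrho\ge0$ satisfy $2(1+\varrho)\sigma\mathcal L<1$; this is the case whenever (1.4) holds. Then the sequence $\{m_i\}$ of Algorithm 3.2 converges weakly to a point of $(\mathcal J+\mathcal K)^{-1}(0)$.*

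**Proof.** Let $e$ be any solution. Since $\ell<1/2$, Lemma 3.3 shows that $\{E_i\}$ is nonnegative and nonincreasing, hence convergent. It also shows that $\{n_i\}$ is bounded and that $\alpha_i\to0$ and $\delta_i\to0$. Then $\beta_i\to0$ by (3.8).

Because $m_{i+1}=\frac12n_{i+1}+\frac12m_i$, Lemma 2.3 gives $m_i-m_{i-1}=n_i-m_i\to0$. A second application, with $t=\varrho/(1+\varrho)$, gives $q_i-m_i\to0$. Thus $\{m_i\}$ is bounded, and each of $n_i$, $r_i$, $w_i$ and $m_{i+1}$ differs from $m_i$ by a sequence tending to zero. It follows that

$$E_i-(1+\varrho+\varrho^2)\|m_i-e\|^2\to0,$$

so $\lim_i\|m_i-e\|$ exists. Moreover, by (3.1) and the Lipschitz continuity of $\mathcal K$,

$$(\mathcal J+\mathcal K)m_{i+1}\ni\sigma^{-1}(w_i-m_{i+1})+\mathcal Km_{i+1}-\mathcal Kn_i\to0.$$

By Lemma 2.1, every weak sequential cluster point of $\{m_i\}$ is a solution. Lemma 2.2 completes the proof. □

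## 4. Discussion

The argument in [11] follows the pattern of [4,5]. It splits $n_i-n_{i-1}$ into two pieces, balances them by Young inequalities with weights involving $\sqrt2$, and introduces $\epsilon$ to control a further cross term caused by the momentum. The resulting energy has seven terms. Its decrease and its nonnegativity impose separate restrictions, which together produce (1.4).

After reflection, the squared increment gained in (3.4) is the same quantity that the Lipschitz estimate (3.7) consumes, so nothing has to be split or tuned. The momentum is absorbed by the convexity inequality (3.5), and nonnegativity of the energy is the single line (3.8).

The shorter proof also gives more when there is no momentum. For $\varrho=0$, Theorem 3.4 shows that (1.3) converges weakly under Assumption 3.1 whenever $0<\sigma\mathcal L<1/2$. This improves the bound $\sqrt2-1$ of [5] and answers the question in [8] for operators $\mathcal K$ that are monotone and Lipschitz on the whole space. We know of no earlier proof of this range for general $\mathcal J$. By [7, Theorem 1], the constant $1/2$ cannot be increased.

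## 5. Conclusion and future research

Reflecting the recursion reduces the convergence theorem of [11] to four elementary estimates and Opial's lemma, and replaces (1.4) by the weaker condition (1.5). Appendix A relaxes this condition further. For $\varrho>0$ we do not claim that either condition is sharp, and it would be of interest to find the exact step size threshold as a function of $\varrho$.

## Appendix A. Removing the bound on the momentum parameter

The following refinement is not needed for Theorem 3.4. It comes from keeping the square discarded in (3.5).

**Proposition A.1.** *Under Assumption 3.1, the conclusion of Theorem 3.4 holds for all $\sigma>0$ and $\varrho\ge0$ with $4(1+\varrho)\sigma\mathcal L<2+\varrho$. In particular, it holds for every $\varrho\ge0$ if $0<\sigma\mathcal L\le1/4$.*

**Proof.** Put $\theta:=\varrho/(1+\varrho)$, $h:=n_{i+1}-r_i$ and $g_i:=\|n_i-r_i\|^2$. The convexity inequality used for (3.5) has the exact form

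$$(1+\varrho)\|r_{i+1}-e\|^2=\|n_{i+1}-e\|^2+\varrho\|r_i-e\|^2-\theta\|h\|^2.$$

Together with (2.1), this shows that the two ends of (3.5) differ by exactly $(1+\theta)\|h\|^2$.

Since $n_{i+1}-r_{i+1}=\theta h$, we have $g_{i+1}\le\theta\|h\|^2$. Since $n_{i+1}-n_i=h-(n_i-r_i)$, we have $\frac12\delta_{i+1}^2\le\|h\|^2+g_i$. Therefore

$$(1+\theta)\|h\|^2\ge g_{i+1}-g_i+\tfrac12\delta_{i+1}^2.$$

Keeping this term in the proof of Lemma 3.3, we find that $\widetilde E_i:=E_i+\varrho g_i$ satisfies

$$\widetilde E_{i+1}+2\alpha_{i+1}+\big(1+\tfrac\varrho2-2\ell\big)\delta_{i+1}^2\le\widetilde E_i.$$

Also, by (3.8),

$$\widetilde E_i\ge(1-\ell)\|n_i-e\|^2+\varrho\big(\|r_i-e\|^2+g_i\big)\ge\big(1+\tfrac\varrho2-\ell\big)\|n_i-e\|^2.$$

The hypothesis says that $2\ell<1+\varrho/2$. The proof of Theorem 3.4 now applies with $\widetilde E_i$ in place of $E_i$. The extra term $\varrho g_i$ tends to zero because $n_i-m_i\to0$ and $r_i-m_i\to0$. □

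## References

[1] Lions PL, Mercier B. Splitting algorithms for the sum of two nonlinear operators. SIAM J Numer Anal 1979;16:964–79.

[2] Tseng P. A modified forward–backward splitting method for maximal monotone mappings. SIAM J Control Optim 2000;38:431–46.

[3] Malitsky Y, Tam MK. A forward–backward splitting method for monotone inclusions without cocoercivity. SIAM J Optim 2020;30:1451–72.

[4] Malitsky Y. Projected reflected gradient methods for monotone variational inequalities. SIAM J Optim 2015;25:502–20.

[5] Cevher V, Vũ BC. A reflected forward–backward splitting method for monotone inclusions involving Lipschitzian operators. Set-Valued Var Anal 2021;29:163–74.

[6] Tran-Dinh Q, Nguyen-Trung N. Revisiting extragradient-type methods – Part 1: Generalizations and sublinear convergence rates. 2024, arXiv:2409.16859.

[7] Shehu Y. The sharp step-size constant for one-call reflection splittings on monotone inclusions. 2026, arXiv:2609.18373.

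[8] Chang X, Li J, Yang J. Averaged proximal reflected gradient method for monotone variational inequalities. 2026, arXiv:2609.06409.

[9] Boţ RI, Nguyen DK, Zong C. Fast Reflected Forward-Backward algorithm: achieving fast convergence rates for convex optimization with linear cone constraints. 2024, arXiv:2412.11505.

[10] Li J, Sun D, Wang H, Zhang L, Zhao W. Accelerated reflected splitting with degenerate preconditioning for monotone inclusions. 2026, arXiv:2611.36293.

[11] Izuchukwu C, Amilo D, Sadri K, Yao HR, Yao JC. Application of a reflected forward backward splitting method with momentum to a fractional-order lung cancer model. Commun Nonlinear Sci Numer Simul 2025;151:109055.

[12] Malitsky Y. Golden ratio algorithms for variational inequalities. Math Program 2020;184:383–410.

[13] Bauschke HH, Combettes PL. Convex analysis and monotone operator theory in Hilbert spaces. 2nd ed. Springer; 2017.

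[14] Opial Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull Am Math Soc 1967;73:591–7.
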